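\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cmon}{c_{\mathrm{mon}}}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Conditional Density Estimation via Triangular Transport Maps:\\
A Short Proof by Gaussian Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem behind the finite sample
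guarantees of Li (2026) for transport based mutual information estimation.
The theorem concerns maximum likelihood over a realizable $\alpha$-H\"older
class of conditional triangular maps in total dimension $d<2\alpha$. It bounds
the Kullback--Leibler error from $N$ samples by a constant times
$N^{-2\alpha/(2\alpha+d)}+\log(1/\delta)/N$, with probability $1-\delta$ and
uniformly in the law of the conditioning variable. Existing proofs of such
bounds rely on entropy estimates, chaining and concentration inequalities. We
instead dominate all the relevant likelihood ratios by a single Gaussian
average of likelihood ratios, which has mean one. The tools are Taylor's
formula and the inequalities of Jensen and Markov. The estimator and the
assumptions are unchanged, and no logarithmic factor is lost.
\end{abstract}

\section{Introduction}

The mutual information (MI) between random vectors $X\in\R^{d_x}$ and
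$Y\in\R^{d_y}$ is the expected log-ratio of a conditional density to a
marginal density,
\begin{align}
I=I(X;Y)=\E\left[\log\frac{\pi_{Y\mid X}(Y\mid X)}{\pi_Y(Y)}\right].
\label{eq:MI}
\end{align}
It is a standard objective in experimental design \citep{lindley}, where the
two densities often have to be learned from samples. \citet{li2026} fits both
by maximum likelihood over Knothe--Rosenblatt (KR) maps and averages the
fitted log-ratio over fresh data. The rates in that paper rest on its
Theorem~4.3. For $\alpha$-H\"older densities with $\alpha>d/2$ and
$d=d_x+d_y$, it shows that the conditional maximum likelihood estimator (MLE)
has Kullback--Leibler (KL) error of order $N^{-2\alpha/(2\alpha+d)}$, with an
exponential tail, whatever the law of $X$.

The proof follows \citet{wang2022}. It combines the entropy estimate of
\citet{kt1959} with a general theorem on Hellinger concentration of the MLE
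\citep[Theorem~7.4]{vdg2000}. That theorem carries most of the difficulty: it
is proved by chaining over brackets, with Bernstein's inequality at each link,
followed by peeling over Hellinger shells. The related results of
\citet{bm1993}, \citet{ws1995} and \citet{kaji2026} also depend on bracketing
integrals.

A second route comes from universal coding. \citet{gm2019} bound the risk of
the MLE by the integral of \citet{shtarkov1987}. They control this integral by
covering numbers, Talagrand's inequality and chaining bounds, extending
\citet{oh1999} and \citet{cbl2001}. Shorter arguments based on a single net
give optimal rates for other estimators, such as discretized or mixture
estimators \citep{bc1991,yb1999}. For the MLE over the whole class, however,
the usual argument with one sup-norm net of mesh $\epsilon$ gives the bound
$\epsilon+\epsilon^{-d/\alpha}/N$, and hence only the rate
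$N^{-\alpha/(\alpha+d)}$.

\subsection{Contribution}

We prove Theorem~4.3 of \citet{li2026} at full strength without covering or
bracketing numbers, chaining, peeling, union bounds, or any tail inequality
other than Markov's. The proof has three steps.
\begin{enumerate}
\item By Jensen's inequality, one Gaussian average of likelihood ratios
dominates, up to an explicit factor, every likelihood ratio whose coefficients
lie in a given box (Lemma~\ref{lem:gauss}).
\item By Taylor's formula, the coefficients of a H\"older ball lie in such a
box (Lemma~\ref{lem:taylor}).
\item The likelihood ratio associated with the MLE is exponentially large in
its KL error, so Markov's inequality bounds that error
(Theorem~\ref{thm:main}).
\end{enumerate}

Each step has precedents. The first adapts the Gaussian variational comparison
used for regret bounds by \citet{kn2004} and \citet{skf2008}; see also
\citet{zhang2006}. \citet{aggarwal2026} applies that comparison to a box of
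logistic coefficients. The second is classical piecewise Taylor approximation
\citep{kt1959}, used at several scales in online regression by \citet{gg2015}.
The third is the square-root device of \citet{bc1991}, in the form given by
\citet{gm2019}. Our contribution is to see that the first two steps bound the
Shtarkov integral of a H\"older ball at the required order, for every sampling
law, so that no empirical process estimate is needed. We are not aware of an
earlier proof of this MLE rate along these lines.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:generic} bounds
likelihood ratios in general, Section~\ref{sec:KR} applies the bound to KR
maps and MI, and Section~\ref{sec:conclusion} concludes. Complete proofs are
in the appendices.

\section{Problem setup and preliminaries}\label{sec:setup}

We keep the setting of \citet{li2026}. Let $Q=[0,1]$, $d_x,d_y\geq1$ and
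$d=d_x+d_y$. The pair $(X,Y)\in Q^{d_x}\times Q^{d_y}$ has law
\[
\mu_{X,Y}(dx,dy)=\mu_X(dx)\,\pi_{Y\mid X}(y\mid x)\,dy,
\]
where $\mu_X$ is any Borel probability measure. The density of $Y$ is
$\pi_Y=\int\pi_{Y\mid X}(\cdot\mid x)\,\mu_X(dx)$.

\subsection{Conditional transport maps}

A conditional triangular map is a map $S=(S_1,\dots,S_{d_y}):Q^d\to Q^{d_y}$
whose $j$th component depends only on $x$ and $y_{1:j}=(y_1,\dots,y_j)$.
Given reference densities $\eta_{Y,1},\dots,\eta_{Y,d_y}$ on $Q$, it induces
\begin{align}
q_S(y\mid x)=\prod_{j=1}^{d_y}
\eta_{Y,j}\bigl(S_j(x,y_{1:j})\bigr)\,\partial_{y_j}S_j(x,y_{1:j}).
\label{eq:qS}
\end{align}
Let $(X_i,Y_i)$, $1\leq i\leq N$, be i.i.d.\ from $\mu_{X,Y}$. The conditional
MLE is $\hat q_{Y\mid X}=q_{\widehat S}$, where $\widehat S$ is any measurable
choice of
\begin{align}
\widehat S\in\argmax_{S\in\mathcal S_{Y\mid X}}\
\prod_{i=1}^N q_S(Y_i\mid X_i)
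\label{eq:mle}
\end{align}
and $\mathcal S_{Y\mid X}$ is the class of Definition~\ref{def:class}.
Omitting $x$ throughout gives a class $\mathcal S_Y$ and a marginal MLE
$\hat q_Y$. The KL errors of the two fits are the nonnegative random variables
\[
\cE_C=\int\log\frac{\pi_{Y\mid X}}{\hat q_{Y\mid X}}\,d\mu_{X,Y},
\qquad
\cE_Y=\int\pi_Y\log\frac{\pi_Y}{\hat q_Y}\,dy .
\]

\subsection{Split-sample estimator}

With $M$ further i.i.d.\ pairs $(X_i',Y_i')$ from $\mu_{X,Y}$, independent of
the training data, \eqref{eq:MI} is estimated by
\begin{align}
\widehat I_{N,M}=\frac1M\sum_{i=1}^M
\log\frac{\hat q_{Y\mid X}(Y_i'\mid X_i')}{\hat q_Y(Y_i')}.
\label{eq:Ihat}
\end{align}

\section{Generic likelihood-ratio guarantees}\label{sec:generic}

Transport maps play no role in this section, and $d\geq1$ is arbitrary. Let
$Z_1,\dots,Z_N$ be i.i.d.\ from any Borel probability measure $P$ on $Q^d$,
and write $Pf=\int f\,dP$. For bounded measurable $f$, set
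\begin{align}
\Lambda(f)=\prod_{i=1}^N\frac{e^{f(Z_i)}}{Pe^f}.
\label{eq:Lambda}
\end{align}
This is the likelihood ratio of the tilted law $e^f\,dP/Pe^f$ against $P$, and
$\E\Lambda(f)=1$ for each fixed $f$. We want to bound $\E\sup_f\Lambda(f)$
over a H\"older ball, which is the Shtarkov integral of the tilted laws.
Directly from \eqref{eq:Lambda},
\begin{align}
|\log\Lambda(f)-\log\Lambda(g)|\leq2N\|f-g\|_\infty .
\label{eq:continuity}
\end{align}
All suprema of $\Lambda$ below are over sets that are separable in the
supremum norm, so they are measurable by \eqref{eq:continuity}.

\subsection{Gaussian averaging}

\begin{lemma}[Likelihood ratios over a box]\label{lem:gauss}
Let $(\phi_k)$ be a finite family of bounded measurable functions, and write
$f_\theta=\sum_k\theta_k\phi_k$. Let $r_k,s_k>0$, and put
$\Theta=\prod_k[-r_k,r_k]$ and $\sigma^2=\sup_z\sum_ks_k^2\phi_k(z)^2$. Then
\begin{align}
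\log\E\sup_{\theta\in\Theta}\Lambda(f_\theta)
\leq\frac{N\sigma^2}{2}+\frac12\sum_k\log\Bigl(1+\frac{r_k^2}{s_k^2}\Bigr).
\label{eq:gauss}
\end{align}
\end{lemma}

The proof, in Appendix~\ref{app:gauss}, adds Gaussian noise of variance
$s_k^2$ to $\theta_k$. The data enter $\log\Lambda(f_\theta)$ through a linear
function of $\theta$, from which the noise averages out exactly. The
normalizing constant costs at most $N\sigma^2/2$, whatever $P$ is. The last
term in \eqref{eq:gauss} pays for replacing the Gaussian law centered at
$\theta$ by one that does not depend on $\theta$.

\subsection{Taylor coefficients and the H\"older bound}

\begin{definition}[H\"older class]\label{def:holder}
For $\alpha>0$, let $m=\lceil\alpha\rceil-1$. On a compact cube or interval,
$\cH^\alpha$ is the space of functions that are $C^m$ up to the boundary and
satisfy
\[
\|f\|_{\cH^\alpha}
=\sum_{|\nu|\leq m}\|D^\nu f\|_\infty
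+\sum_{|\nu|=m}\sup_{z\neq z'}
\frac{|D^\nu f(z)-D^\nu f(z')|}{\|z-z'\|_2^{\alpha-m}}<\infty .
\]
\end{definition}

For $\ell\geq0$, let $\mathcal D_\ell$ be the partition of $Q^d$ into
$2^{d\ell}$ dyadic cubes of side $2^{-\ell}$. Dyadic intervals are open on the
right unless they end at $1$. For $A\in\mathcal D_\ell$ with lower corner
$z_A$, and for each of the $\kappa=\binom{m+d}{d}$ multi-indices with
$|\nu|\leq m$, define the local monomial
\[
\phi_{A,\nu}(z)=\mathbf 1_A(z)\,\bigl(2^\ell(z-z_A)\bigr)^\nu\in[0,1].
\]
Fix $R>0$, put $r_\ell=\sqrt d\,R\,2^{-\alpha\ell}$, and consider the
increasing sequence of sets
\[
\mathcal F_n=\Bigl\{\sum_{\ell=0}^n\sum_{A\in\mathcal D_\ell}
\sum_{|\nu|\leq m}\theta_{A,\nu}\phi_{A,\nu}\ :\
|\theta_{A,\nu}|\leq r_\ell\text{ for }A\in\mathcal D_\ell\Bigr\}.
\]

\begin{lemma}[Dyadic Taylor expansion]\label{lem:taylor}
Every $f$ with $\|f\|_{\cH^\alpha(Q^d)}\leq R$ is a uniform limit of functions
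$f_n\in\mathcal F_n$.
\end{lemma}

Applying Lemma~\ref{lem:gauss} to $\mathcal F_n$ gives the bound we need.

\begin{proposition}[Likelihood ratios over a H\"older ball]\label{prop:ball}
If $\alpha>d/2$, there is a constant $C_\star=C_\star(\alpha,d,R)$ such that,
for every $P$ and every $N\geq1$,
\[
\E\sup_{\|f\|_{\cH^\alpha}\leq R}\Lambda(f)
\leq\exp\bigl(C_\star N^{d/(2\alpha+d)}\bigr).
\]
\end{proposition}

The proofs are in Appendices~\ref{app:taylor} and~\ref{app:ball}. The only
choice to make is that of the noise variances. We take them largest at the
level $J$ with $2^{-J}\approx N^{-1/(2\alpha+d)}$ and let them decay
geometrically on both sides of $J$. The decay at fine levels uses
$\alpha>d/2$, and the decay at coarse levels avoids a factor $\log N$. The
levels only index coordinates: no deviation estimate is made at any level.

\section{Density and MI rates for KR maps}\label{sec:KR}

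\subsection{Regularity and the map class}

The hypotheses below are Assumptions~4.1--4.2 and Definition~4.2 of
\citet{li2026}. Since $d\geq2$, they imply $\alpha>1$.

\begin{assumption}[Conditional regularity]\label{ass:cond}
We have $\alpha>d/2$, $\|\pi_{Y\mid X}\|_{\cH^\alpha(Q^d)}\leq L_0$ and
$0<c\leq\pi_{Y\mid X}\leq B$. For every $x$, $\pi_{Y\mid X}(\cdot\mid x)$
integrates to one.
\end{assumption}

\begin{assumption}[Reference density]\label{ass:ref}
Each $\eta_{Y,j}$ is a probability density on $Q$ with
$\|\eta_{Y,j}\|_{\cH^\alpha(Q)}\leq L_\eta$ and
$0<c_\eta\leq\eta_{Y,j}\leq B_\eta$.
\end{assumption}

\begin{definition}[Conditional KR map class]\label{def:class}
Given $L\geq1$ and $0<\cmon\leq1$, a conditional triangular map $S$ belongs to
$\mathcal S_{Y\mid X}$ if, for every $j$,
\begin{enumerate}[label=(\roman*),nosep]
\item $y_j\mapsto S_j(x,y_{1:j})$ is an increasing bijection of $Q$ for each
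value of the other variables;
\item $\cmon\leq\partial_{y_j}S_j\leq L$;
\item $S_j$ and $\partial_{y_j}S_j$ have $\cH^\alpha(Q^{d_x+j})$ norm at most
$L$.
\end{enumerate}
\end{definition}

We call $\alpha,d_x,d_y,c,B,L_0,L,\cmon,L_\eta,c_\eta,B_\eta$ the \emph{class
parameters}. They do not include $\mu_X$. Set
$\underline c=(c_\eta\cmon)^{d_y}$ and $\overline B=(B_\eta L)^{d_y}$.

\begin{lemma}[Properties of the map class]\label{lem:class}
Let Assumptions~\ref{ass:cond} and~\ref{ass:ref} hold.
\begin{enumerate}[label=(\alph*),nosep]
\item For $S\in\mathcal S_{Y\mid X}$, each $q_S(\cdot\mid x)$ is a probability
density with values in $[\underline c,\overline B]$. Moreover,
$\|\frac12\log(q_S/\pi_{Y\mid X})\|_{\cH^\alpha(Q^d)}\leq R$, where $R$
depends only on the class parameters.
\item If $L$ is large enough and $\cmon$ is small enough, then
$\mathcal S_{Y\mid X}$ contains the true conditional KR map $S_0$, for which
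$q_{S_0}=\pi_{Y\mid X}$, and \eqref{eq:mle} has a measurable solution.
\end{enumerate}
\end{lemma}

These are routine facts about KR maps, as in \citet{wang2022} and
\citet{li2026}, and we verify them in Appendix~\ref{app:class}. Part~(b) only
shows that the hypothesis of the next theorem can be met.

\subsection{Conditional and marginal density rates}

\begin{theorem}[Conditional MLE rate]\label{thm:main}
Let Assumptions~\ref{ass:cond} and~\ref{ass:ref} hold, and suppose that
$S_0\in\mathcal S_{Y\mid X}$. Put $a=2\alpha/(2\alpha+d)$ and
$C_0=2+4\sqrt{B/\underline c}$. There is a constant $C_\star$, depending only
on the class parameters, such that for every $N\geq1$,
\begin{align}
\E\exp(N\cE_C/C_0)\leq\exp\bigl(C_\star N^{1-a}\bigr).
\label{eq:expmoment}
\end{align}
Consequently, with $C_1=C_0(1+C_\star)$, for every $\delta\in(0,1)$,
\begin{align}
\Pr\left(\cE_C>C_1\left[N^{-a}+\frac{\log(1/\delta)}{N}\right]\right)
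&\leq\delta,
\label{eq:tail}\\
\E[\cE_C]\leq\bigl(\E[\cE_C^2]\bigr)^{1/2}&\leq C_1N^{-a}.
\label{eq:moments}
\end{align}
\end{theorem}

The bounds \eqref{eq:tail} and \eqref{eq:moments} contain Theorem~4.3 of
\citet{li2026}. The proof, in Appendix~\ref{app:main}, shows that
\[
\exp(N\cE_C/C_0)\leq
\Lambda\Bigl(\frac12\log\frac{\hat q_{Y\mid X}}{\pi_{Y\mid X}}\Bigr)
\]
for every sample, and then applies Proposition~\ref{prop:ball} with
$P=\mu_{X,Y}$. That proposition holds for all $P$, so uniformity in $\mu_X$
needs no separate argument. The same proof covers the marginal fit.

\begin{corollary}[Marginal MLE rate]\label{cor:marginal}
Under Assumptions~\ref{ass:cond} and~\ref{ass:ref}, the constants defining
$\mathcal S_Y$ can be chosen so that it contains the KR map of $\pi_Y$. In
that case \eqref{eq:tail} and \eqref{eq:moments} hold for $\cE_Y$, with
$b=2\alpha/(2\alpha+d_y)$ in place of $a$ and a constant $C_Y$, independent of
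$\mu_X$, in place of $C_1$.
\end{corollary}

\subsection{Consequences for mutual information}

The MI bounds of \citet[Corollary~4.6]{li2026} now follow from the plug-in
argument of Theorem~3.2 of that paper, which we repeat in
Appendix~\ref{app:MI}. Let $\underline c_Y$ and $\overline B_Y$ be the
analogues of $\underline c$ and $\overline B$ for $\mathcal S_Y$, and put
$K=\frac12\log\bigl(\overline B\,\overline B_Y/
(\underline c\,\underline c_Y)\bigr)$.

\begin{corollary}[Finite-sample MI bounds]\label{cor:MI}
In the setting of Theorem~\ref{thm:main} and Corollary~\ref{cor:marginal}, for
every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\widehat I_{N,M}-I|\leq K\sqrt{\frac{2\log(6/\delta)}{M}}
+C_1N^{-a}+C_YN^{-b}+(C_1+C_Y)\frac{\log(3/\delta)}{N}.
\]
Moreover,
$\E[(\widehat I_{N,M}-I)^2]\leq K^2/M+(C_1^2+C_Y^2)N^{-2a}$.
\end{corollary}

The last bound is the only statistical input to the sample allocation rule of
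\citet[Corollary~5.1]{li2026}, which therefore follows as before.

\section{Conclusion and future work}\label{sec:conclusion}

The finite-sample rate of the conditional KR estimator follows from one
Gaussian average and a Taylor expansion. A single exponential moment gives the
tail bound, the mean and the second moment of the KL error. The argument is
less general than the bracketing theorems it replaces, because it uses a
linear expansion of the log-densities. The hypotheses of \citet{li2026} supply
such an expansion. It would be useful to have an equally short argument for
densities that may vanish, or for classes defined by shape constraints.

\section*{AI use statement}
The proofs and the text of this paper were produced by an AI system.

\begin{thebibliography}{99}

\bibitem[Aggarwal(2026)]{aggarwal2026}
V.~Aggarwal. Sharp minimax regret for infinite-memory logistic prediction.
arXiv:2608.26515, 2026.

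\bibitem[Aliprantis and Border(2006)]{ab2006}
C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis}.
Springer, third edition, 2006.

\bibitem[Barron and Cover(1991)]{bc1991}
A.~R. Barron and T.~M. Cover. Minimum complexity density estimation.
\emph{IEEE Transactions on Information Theory}, 37:1034--1054, 1991.

\bibitem[Birg\'e and Massart(1993)]{bm1993}
L.~Birg\'e and P.~Massart. Rates of convergence for minimum contrast
estimators. \emph{Probability Theory and Related Fields}, 97:113--150, 1993.

\bibitem[Cesa-Bianchi and Lugosi(2001)]{cbl2001}
N.~Cesa-Bianchi and G.~Lugosi. Worst-case bounds for the logarithmic loss of
predictors. \emph{Machine Learning}, 43:247--264, 2001.

\bibitem[Gaillard and Gerchinovitz(2015)]{gg2015}
P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric
regression. In \emph{Conference on Learning Theory}, 2015.

\bibitem[Gr\"unwald and Mehta(2019)]{gm2019}
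P.~D. Gr\"unwald and N.~A. Mehta. A tight excess risk bound via a unified
PAC-Bayesian--Rademacher--Shtarkov--MDL complexity. In \emph{Algorithmic
Learning Theory}, 2019. arXiv:1710.07732.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kaji(2026)]{kaji2026}
T.~Kaji. The Hellinger bounds on the Kullback--Leibler divergence and the
Bernstein norm. arXiv:2601.17860, 2026.

\bibitem[Kakade and Ng(2004)]{kn2004}
S.~M. Kakade and A.~Y. Ng. Online bounds for Bayesian algorithms. In
\emph{Advances in Neural Information Processing Systems 17}, 2004.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kt1959}
A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and
$\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi
Matematicheskikh Nauk}, 14(2):3--86, 1959.

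\bibitem[Li(2026)]{li2026}
F.~Li. Mutual information estimation via triangular transport maps: Finite
sample guarantees and sample allocation. arXiv:2611.00471, 2026.

\bibitem[Lindley(1956)]{lindley}
D.~V. Lindley. On a measure of the information provided by an experiment.
\emph{Annals of Mathematical Statistics}, 27:986--1005, 1956.

\bibitem[Opper and Haussler(1999)]{oh1999}
M.~Opper and D.~Haussler. Worst case prediction over sequences under log loss.
In \emph{The Mathematics of Information Coding, Extraction and Distribution}.
Springer, 1999.

\bibitem[Seeger et~al.(2008)]{skf2008}
M.~W. Seeger, S.~M. Kakade, and D.~P. Foster. Information consistency of
nonparametric Gaussian process methods. \emph{IEEE Transactions on Information
Theory}, 54:2376--2382, 2008.

\bibitem[Shtarkov(1987)]{shtarkov1987}
Yu.~M. Shtarkov. Universal sequential coding of single messages.
\emph{Problems of Information Transmission}, 23(3), 1987.

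\bibitem[van~de Geer(2000)]{vdg2000}
S.~van~de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge
University Press, 2000.

\bibitem[Wang and Marzouk(2022)]{wang2022}
S.~Wang and Y.~Marzouk. On minimax density estimation via measure transport.
arXiv:2207.10231, 2022.

\bibitem[Wong and Shen(1995)]{ws1995}
W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and
convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23:339--362,
1995.

\bibitem[Yang and Barron(1999)]{yb1999}
Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of
convergence. \emph{Annals of Statistics}, 27:1564--1599, 1999.

\bibitem[Zhang(2006)]{zhang2006}
T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum
information complexity density estimation. \emph{Annals of Statistics},
34:2180--2210, 2006.

\end{thebibliography}

\clearpage
\appendix

\section{Proofs for the likelihood-ratio analysis}\label{app:generic}

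\subsection{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

\begin{proof}
Let $w$ be the density of $\bigotimes_k\mathcal N(0,r_k^2+s_k^2)$, and set
$\overline\Lambda=\int\Lambda(f_v)\,w(v)\,dv$. By Tonelli's theorem,
$\E\overline\Lambda=1$.

Fix the sample and $\theta\in\Theta$. Let $\xi$ have law
$\bigotimes_k\mathcal N(\theta_k,s_k^2)$, with density $w_\theta$, and let
$\E_\xi$ average over $\xi$ alone. By \eqref{eq:continuity},
$\log\Lambda(f_\xi)$ is integrable. Jensen's inequality gives
\[
\log\overline\Lambda
=\log\E_\xi\left[\Lambda(f_\xi)\frac{w(\xi)}{w_\theta(\xi)}\right]
\geq\E_\xi\log\Lambda(f_\xi)-\E_\xi\log\frac{w_\theta(\xi)}{w(\xi)}.
\]
For each $z$, the variable $f_\xi(z)$ is Gaussian with mean $f_\theta(z)$ and
variance at most $\sigma^2$, so
$\E_\xi e^{f_\xi(z)}\leq e^{f_\theta(z)+\sigma^2/2}$. By Jensen's inequality
again,
\[
\E_\xi\log\Lambda(f_\xi)
\geq\sum_{i=1}^Nf_\theta(Z_i)-N\log\E_\xi Pe^{f_\xi}
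\geq\log\Lambda(f_\theta)-\frac{N\sigma^2}{2}.
\]
Since $\theta_k^2\leq r_k^2$, the formula for the Gaussian density gives
\[
\E_\xi\log\frac{w_\theta(\xi)}{w(\xi)}
=\frac12\sum_k\left[\log\frac{r_k^2+s_k^2}{s_k^2}
+\frac{\theta_k^2+s_k^2}{r_k^2+s_k^2}-1\right]
\leq\frac12\sum_k\log\Bigl(1+\frac{r_k^2}{s_k^2}\Bigr).
\]
Write $\Gamma$ for the right-hand side of \eqref{eq:gauss}. The three displays
show that $\Lambda(f_\theta)\leq e^\Gamma\,\overline\Lambda$ for every sample
and every $\theta\in\Theta$. Take the supremum over $\theta$, and then the
expectation.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:taylor}}\label{app:taylor}

\begin{proof}
Let $T_A$ be the Taylor polynomial of $f$ of degree $m$ at $z_A$. For
$|\nu|\leq m$ and $z\in Q^d$, Taylor's formula for $D^\nu f$ gives a point
$\zeta$ on the segment $[z_A,z]$ with
\[
D^\nu(f-T_A)(z)=\sum_{|\omega|=m-|\nu|}\frac{(z-z_A)^\omega}{\omega!}
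\bigl[D^{\nu+\omega}f(\zeta)-D^{\nu+\omega}f(z_A)\bigr].
\]
If $z$ and $z_A$ differ by at most $h$ in each coordinate, it follows that
\begin{align}
|D^\nu(f-T_A)(z)|\leq\sqrt d\,R\,h^{\alpha-|\nu|}.
\label{eq:remainder}
\end{align}
In particular, $f_n=\sum_{A\in\mathcal D_n}\mathbf 1_AT_A$ converges uniformly
to $f$.

For $A\in\mathcal D_\ell$ with $\ell\geq1$, let $A'\in\mathcal D_{\ell-1}$ be
the cube containing $A$. For $\ell=0$, put $T_{A'}=0$. Expanding the
polynomial $T_A-T_{A'}$ at $z_A$ gives
\[
\mathbf 1_A(T_A-T_{A'})=\sum_{|\nu|\leq m}\theta_{A,\nu}\phi_{A,\nu},
\qquad
\theta_{A,\nu}=\frac{2^{-\ell|\nu|}}{\nu!}\,D^\nu(f-T_{A'})(z_A).
\]
For $\ell=0$ we have $|\theta_{A,\nu}|\leq R\leq r_0$. For $\ell\geq1$,
\eqref{eq:remainder} applied to $A'$, with $z=z_A$ and $h=2^{-\ell}$, gives
$|\theta_{A,\nu}|\leq r_\ell$. The sum of the left-hand sides over all cubes
of level at most $n$ telescopes to $f_n$. Hence $f_n\in\mathcal F_n$.
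\end{proof}

\subsection{Proof of Proposition~\ref{prop:ball}}\label{app:ball}

\begin{proof}
Let $\gamma=\alpha-d/2>0$, and let $J\geq0$ be the least integer with
$N\leq2^{(2\alpha+d)J}$. Apply Lemma~\ref{lem:gauss} to $\mathcal F_n$, giving
each coefficient of level $\ell$ the noise variance
\[
s_\ell^2=2^{-2\alpha J-\gamma|\ell-J|}.
\]
Level $\ell$ has $\kappa2^{d\ell}$ functions $\phi_{A,\nu}$, and at most
$\kappa$ of them are nonzero at any point. Thus
$\sigma^2\leq\kappa\sum_\ell s_\ell^2$. Substituting $k=\ell-J$, we obtain
\begin{align*}
\log\E\sup_{f\in\mathcal F_n}\Lambda(f)
&\leq\frac\kappa2\sum_{\ell\geq0}
\left[Ns_\ell^2+2^{d\ell}\log\Bigl(1+\frac{r_\ell^2}{s_\ell^2}\Bigr)\right]\\
&\leq\frac\kappa2\,2^{dJ}\sum_{k\in\mathbb Z}
\left[2^{-\gamma|k|}
+2^{dk}\log\bigl(1+dR^2\,2^{\gamma|k|-2\alpha k}\bigr)\right].
\end{align*}
For $k\geq0$, the second term in the last bracket is at most
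$dR^2\,2^{-\gamma k}$, because $\log(1+t)\leq t$ and
$d+\gamma-2\alpha=-\gamma$. For $k<0$, it is $O(|k|\,2^{-d|k|})$. The series
therefore converges, and its sum depends only on $\alpha,d,R$. Since
$2^{dJ}\leq2^dN^{d/(2\alpha+d)}$, the bound is at most
$C_\star N^{d/(2\alpha+d)}$ for every $n$.

By Lemma~\ref{lem:taylor} and \eqref{eq:continuity}, the supremum of $\Lambda$
over the H\"older ball is at most the increasing limit of
$\sup_{\mathcal F_n}\Lambda$. Monotone convergence finishes the proof.
\end{proof}

\section{Proofs for KR estimation}\label{app:KR}

\subsection{Proof of Lemma~\ref{lem:class}}\label{app:class}

We use the product and chain rules for H\"older functions on a cube. Let
$s>0$.
\begin{itemize}[nosep]
\item If $u,v\in\cH^s$, then $uv\in\cH^s$.
\item If $u\in\cH^{\max(s,1)}$, and $\psi\in\cH^s$ on a compact interval
containing the range of $u$, then $\psi\circ u\in\cH^s$.
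\end{itemize}
In both cases the resulting norm is bounded in terms of $s$, the domains and
the given norms. For $s\leq1$ this is immediate from
Definition~\ref{def:holder}. For $s>1$ it follows by induction on
$\lceil s\rceil$ from $\partial(uv)=u\,\partial v+v\,\partial u$ and
$\partial(\psi\circ u)=(\psi'\circ u)\,\partial u$, since the mean value
theorem gives bounded inclusions $\cH^s\subset\cH^t$ for $t\leq s$. In
particular, logarithms and reciprocals of $\cH^\alpha$ functions with a
positive lower bound are in $\cH^\alpha$.

\begin{proof}[Proof of (a)]
The bounds on $q_S$ are read off from \eqref{eq:qS}. By the substitution
$t=S_j$, the $j$th factor in \eqref{eq:qS} integrates to one in $y_j$.
Integrating in the order $y_{d_y},\dots,y_1$ gives
$\int q_S(y\mid x)\,dy=1$. Finally, the chain rule bounds the $\cH^\alpha$
norm of each term of
\[
\log\frac{q_S}{\pi_{Y\mid X}}
=\sum_j\bigl[\log(\eta_{Y,j}\circ S_j)+\log\partial_{y_j}S_j\bigr]
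-\log\pi_{Y\mid X}
\]
in terms of the class parameters.
\end{proof}

\begin{proof}[Proof of (b)]
Let $p_j(x,y_{1:j})$ be the integral of $\pi_{Y\mid X}$ over
$y_{j+1},\dots,y_{d_y}$, so that $p_0=1$ and $p_{d_y}=\pi_{Y\mid X}$. We have
$c\leq p_j\leq B$, and differentiation under the integral gives
$\|p_j\|_{\cH^\alpha}\leq L_0$. Hence the conditional density
$\rho_j=p_j/p_{j-1}$ is in $\cH^\alpha$, and so is its distribution function
\[
F_j(x,y_{1:j})=y_j\int_0^1\rho_j(x,y_{1:j-1},ty_j)\,dt .
\]
Let $G_j$ be the distribution function of $\eta_{Y,j}$. Its inverse is
Lipschitz and satisfies $(G_j^{-1})'=(1/\eta_{Y,j})\circ G_j^{-1}$. By the
chain rule, $G_j^{-1}\in\cH^s$ implies $G_j^{-1}\in\cH^{s+1}$ for
$1\leq s\leq\alpha$, so $G_j^{-1}\in\cH^\alpha$.

The true KR map has components $S_{0,j}=G_j^{-1}\circ F_j\in\cH^\alpha$. Each
is an increasing bijection of $Q$ in $y_j$, and
\[
\partial_{y_j}S_{0,j}=\frac{\rho_j}{\eta_{Y,j}\circ S_{0,j}}\in\cH^\alpha,
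\qquad
\partial_{y_j}S_{0,j}\geq\frac{c}{BB_\eta}.
\]
Thus $S_0\in\mathcal S_{Y\mid X}$ for large $L$ and small $\cmon$, and
$q_{S_0}=\prod_j\rho_j=\pi_{Y\mid X}$.

By the Arzel\`a--Ascoli theorem, $\mathcal S_{Y\mid X}$ is compact for uniform
convergence of the $S_j$ and $\partial_{y_j}S_j$. The likelihood is jointly
continuous in the map and the sample. A jointly continuous function, maximized
over a nonempty compact metric space in one argument, has a maximizer that is
Borel measurable in the other \citep[Theorem~18.19]{ab2006}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Take $P=\mu_{X,Y}$ and $Z_i=(X_i,Y_i)$. Fix the sample and let
$u=(\hat q_{Y\mid X}/\pi_{Y\mid X})^{1/2}$. Then
\[
Pu^2=\iint\hat q_{Y\mid X}(y\mid x)\,dy\,\mu_X(dx)=1,
\qquad\text{so}\qquad
P(1-u)^2=2(1-Pu).
\]
We have $-\log u\leq1/u-1=(1-u)+(1-u)^2/u$ and
$1/u\leq\sqrt{B/\underline c}$. Therefore
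\[
\cE_C=2P(-\log u)\leq\bigl(2+4\sqrt{B/\underline c}\bigr)(1-Pu)
\leq-C_0\log Pu .
\]
Since $S_0$ is a competitor in \eqref{eq:mle}, $\prod_iu(Z_i)\geq1$. Together
with Lemma~\ref{lem:class}(a), this gives
\[
\exp(N\cE_C/C_0)\leq(Pu)^{-N}\leq\Lambda(\log u)
\leq\sup_{\|f\|_{\cH^\alpha}\leq R}\Lambda(f).
\]
Since $1-a=d/(2\alpha+d)$, Proposition~\ref{prop:ball} now yields
\eqref{eq:expmoment}.

Define $U$ by $\cE_C=C_0(C_\star N^{-a}+U/N)$, so that \eqref{eq:expmoment}
reads $\E e^U\leq1$. Markov's inequality gives
$\Pr(U>\log(1/\delta))\leq\delta$, which implies \eqref{eq:tail}. Also
$\max(U,0)^2\leq e^U$, so
$(\E[\cE_C^2])^{1/2}\leq C_0(C_\star N^{-a}+N^{-1})$, which implies
\eqref{eq:moments}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:marginal}}

\begin{proof}
The density $\pi_Y$ is an average of the functions
$\pi_{Y\mid X}(\cdot\mid x)$. Hence $c\leq\pi_Y\leq B$, and differentiation
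under the integral gives $\|\pi_Y\|_{\cH^\alpha}\leq L_0$. As
$\alpha>\max(1,d_y/2)$, the proofs of Lemma~\ref{lem:class} and
Theorem~\ref{thm:main} apply with $x$ omitted and $d$ replaced by $d_y$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:MI}}\label{app:MI}

\begin{proof}
Given the training data, the summands in \eqref{eq:Ihat} are i.i.d., lie in an
interval of length $2K$, and have mean $I+\cE_Y-\cE_C$. Thus
\[
\widehat I_{N,M}-I=W+\cE_Y-\cE_C,
\]
where $W$ has conditional mean zero and conditional variance at most $K^2/M$.
For such an average, the inequality of \citet{hoeffding1963} states that
$\Pr(|W|>K\sqrt{2t/M})\leq2e^{-t}$ for $t>0$. Take $t=\log(6/\delta)$, and
apply the tail bounds for $\cE_C$ and $\cE_Y$ at level $\delta/3$. A union
bound over these three events proves the first claim.

For the second, the cross term with $W$ has mean zero and both KL errors are
nonnegative. Hence
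\[
\E[(\widehat I_{N,M}-I)^2]
\leq\frac{K^2}{M}+\E[\cE_C^2]+\E[\cE_Y^2]
\leq\frac{K^2}{M}+(C_1^2+C_Y^2)N^{-2a},
\]
by \eqref{eq:moments}, Corollary~\ref{cor:marginal} and $b>a$.
\end{proof}

\end{document}
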